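# Persuasion in the Long Run: The limits beyond two states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ko (2025), short-lived Receivers test a Sender's stationary information structure against an uninformative alternative, using a Bayes factor threshold $\alpha>1$. With two states and two actions, simple conditions tell the Sender to keep the one-shot optimum or to prefer full disclosure. We study how far these results extend to finite environments in which Receivers learn from their payoffs. First, as the discount factor $\delta$ tends to one, the Sender's smallest loss from the Receivers' doubt is zero or of exact order $1$, $(1-\delta)^{-1/2}$, or $(1-\delta)^{-1}$. We characterize each case. Second, the one-shot optimum always secures a fraction $1-1/\alpha$ of the best attainable gain over no disclosure. When the numbers of states and actions are unrestricted, no polynomial-time algorithm guarantees a larger constant fraction to a sufficiently patient Sender, unless $\mathsf P=\mathsf{NP}$.

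## I. Introduction

A seller (Sender, "he") uses the same quality test for a long line of buyers (Receivers, each "she"). If past purchases have disappointed too often, buyers conclude that the test is noise and stop buying. Ko (2025) models this with a Bayes factor rule: Receivers abandon the announced information structure once an uninformative one fits the history more than $\alpha$ times better.

For two states and two actions, Ko relates the fate of the one-shot Bayesian persuasion optimum (the BP-optimal structure) to which actions reveal the state. If both do, it beats any given rival structure for a patient Sender. If the Sender's preferred action reveals nothing, it is never abandoned. In the seller–buyer case, a patient Sender prefers full disclosure when $\alpha$ is near one.

We keep this model and allow any finite sets of states and actions. How much does the Receivers' doubt cost the Sender? Can he find a structure that handles it better than the BP-optimal one?

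**Proposition 1** answers the first question up to constant factors, for every fixed finite environment and $\alpha>1$. There are exactly four rates of loss. Ko's three cases fall under three of them. The fourth, $(1-\delta)^{-1/2}$, cannot occur with two states. We exhibit it in a three-state example where every action's payoff depends on the state, yet every BP-optimal structure risks being abandoned forever.

Our main result concerns the second question. Measure payoffs as gains over no disclosure. A standard martingale inequality shows that a Sender who ignores the doubt keeps a fraction $1-1/\alpha$ of the one-shot value (**Lemma 1**). **Proposition 2** shows that, unless $\mathsf P=\mathsf{NP}$, no efficient algorithm distinguishes environments where a patient Sender can keep the entire value from those where he can keep little more than this fraction. Thus $1-1/\alpha$ is the exact approximation threshold for a patient Sender (**Corollary 1**). It is also hard to tell whether some BP-optimal structure is optimal in the long run or all of them are beaten by full disclosure (**Corollary 2**). The hard environments have many states and many actions.

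Section II sets out the model, Section III states the results, and Section IV discusses their scope. Proofs are in Appendix A.

### Relevant Literature

Ko (2025) is the closest work. The model is taken from there, as is the idea of mixing a BP-optimal structure with full disclosure, which Ko examines by simulation. The switching rule and the martingale approach to it come from Ba (2021), and the one-shot benchmark from Kamenica and Gentzkow (2011). Arcaklioglu and Eksin (2026) study a related Sender who lacks commitment and manages a public score. We know of no earlier classification of loss rates or complexity bound for Ko's model.

One-shot persuasion with explicit payoffs is a linear program (see Dughmi and Xu, 2016). Hardness is known for other variants. Yang and Zhang (2024) treat approximately best-responding Receivers, and Castiglioni et al. (2021) reduce from Label Cover, as we do, for multiple Receivers with private types. Closest in form is Bhaskar et al. (2016), who show that full revelation attains the optimal approximation ratio in routing games with linear latencies. In our setting the one-shot problem is easy, and the difficulty comes entirely from the Receivers' test.

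Our persistence condition is an ex post constraint on posteriors, of the general kind studied by Babichenko et al. (2021). Proposition 1 is similar in spirit to the classification of partial monitoring games by Bartók et al. (2014), although the rates and arguments differ. The proofs use Ville's (1939) inequality, Wald's (1947) change of measure, and an error bound of the type in Hoffman (1952).

## II. Model

### A. Setup

An *environment* consists of finite sets $\Omega$ and $A$, a full-support prior $\mu_0$, and period utilities $u(\omega,a)$ for Receivers and $v(\omega,a)$ for the Sender. States are i.i.d. across periods $t=1,2,\dots$, and each Receiver is myopic.

The Sender commits to one *information structure* $P=(\pi_s,\mu_s,a_s)_{s\in S}$, with $S$ finite. Signal $s$ has probability $\pi_s>0$ and posterior $\mu_s$, where $\sum_s\pi_s\mu_s=\mu_0$. The action $a_s$ is a best response to $\mu_s$. We let the Sender select any best response, which only strengthens our impossibility results. Every structure we construct for him uses a Sender-preferred best response, as in Ko (2025).

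The *alternative* $\hat P$ sends $s$ with probability $\pi_s$ in every state. A Receiver who adopts $\hat P$ keeps her prior and takes the *default* $a_0$, a fixed Sender-preferred best response to $\mu_0$. We subtract a constant from $v$ so that $\mathbb E_{\mu_0}v(\cdot,a_0)=0$.

### B. Observation and History

Receivers see past signals, actions and Receiver utilities. The *cells* of an action $a$ are the level sets of $u(\cdot,a)$. Each observation therefore amounts to a pair $(s,C)$, where $C$ is the cell of the chosen action that contains the state. Its likelihood is $\pi_s\mu_s(C)$ under $P$ and $\pi_s\mu_0(C)$ under $\hat P$.

**Definition 1.** An action is *non-revealing* if it has one cell, and *fully revealing* if all its cells are singletons.

With two states, these are the only possibilities.

### C. The Receiver's switching rule

The Bayes factor after $t$ observations is
$$\lambda_t=\prod_{i=1}^t\frac{\mu_0(C_i)}{\mu_{s_i}(C_i)}.$$
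Fix $\alpha>1$. We say that a Receiver *trusts* if she adopts $P$ and *distrusts* if she adopts $\hat P$. The first Receiver trusts. If Receiver $t$ trusts, her successor distrusts exactly when $\lambda_t>\alpha$. If Receiver $t$ distrusts, her successor trusts exactly when $\lambda_t<1/\alpha$. Let $\tau=\inf\{t:\lambda_t>\alpha\}$.

### D. Persistence of Information Structures

**Definition 2.** $P$ *persists* if $\tau=\infty$ almost surely. $P$ is *recoverable* if $\mu_s(C)\ne\mu_0(C)$ for some signal $s$ and some cell $C$ of $a_0$.

If $P$ is not recoverable, the Bayes factor is frozen during distrust, so a switch is permanent. To measure how fast evidence arrives, define
$$\rho(P)=\sum_s\pi_s\sum_{C\text{ cell of }a_s}\sqrt{\mu_s(C)\mu_0(C)},$$
and define $\rho_0(P)$ in the same way using the cells of $a_0$. By Cauchy–Schwarz, both are at most one. Moreover, $\rho(P)<1$ if $P$ does not persist, and $\rho_0(P)<1$ if $P$ is recoverable.

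### E. Sender's Problem

Let $V(P)=\sum_s\pi_s\mathbb E_{\mu_s}v(\cdot,a_s)$ and $V^*=\max_PV(P)\ge0$. A structure is *BP-optimal* if $V(P)=V^*$. For $\delta\in(0,1)$, the Sender maximizes
$$\tilde V_{\alpha,\delta}(P)=V(P)\sum_{t\ge1}\delta^{t-1}\Pr(\text{Receiver }t\text{ trusts}).$$
His *loss from doubt* is
$$L(\delta)=\frac{V^*}{1-\delta}-\sup_P\tilde V_{\alpha,\delta}(P).$$
In computational statements, environments and structures are given as explicit tables of rational numbers.

## III. Analyses

### A. A guarantee for the BP-optimal structure

**Lemma 1.**

1. $P$ persists if and only if, for every $s$ and every cell $C$ of $a_s$, either $\mu_s(C)=0$ or $\mu_s(C)\ge\mu_0(C)$.
2. Every BP-optimal $P$ satisfies $(1-\delta)\tilde V_{\alpha,\delta}(P)\ge(1-1/\alpha)V^*$.

A persistent structure may rule an outcome out, but it may not make the outcome less likely while leaving it possible. The condition does not involve $\alpha$. Full disclosure and no disclosure both satisfy it.

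### B. The four rates of loss

*A Three-State Example*

Take a uniform prior on $\{1,2,3\}$. The Sender gets $1$ from $b_+$ or $b_-$ and $0$ otherwise. The Receiver's utilities are as follows.

| State | $a_0$ | $b_+$ | $b_-$ | $r_+$ | $r_-$ |
|---|---|---|---|---|---|
| 1 | −1 | 1 | −5 | 4 | −8 |
| 2 | −1 | −5 | 1 | −8 | 4 |
| 3 | 2 | 1 | 1 | −2 | −2 |

Write $x=\mu(1)-\mu(2)$ and $y=3\mu(3)-1$. The expected utilities of $a_0$, $b_\pm$ and $r_\pm$ are $y$, $y\pm3x-1$ and $\pm6x-2$. So $a_0$ is the default, and $b_\pm$ is a best response only if $0\le\pm3x-1\le y$.

The equally likely posteriors $(\frac12,\frac16,\frac13)$ and $(\frac16,\frac12,\frac13)$ induce $b_+$ and $b_-$, giving $V^*=1$. Since $y$ has mean zero, a BP-optimal structure has $y=0$ after every signal, so it uses only these two posteriors. It does not persist, because the cell $\{2\}$ of $b_+$ has probability $\frac16<\frac13$. It is not recoverable, because $\mu_s(3)=\frac13$ for every $s$.

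Ko (2025, Remark 2) notes that eventual persistence extends to many states when every action is revealing. This is correct for fully revealing actions. The example shows that state-dependent payoffs alone do not suffice.

*Generalizing the Example*

**Proposition 1.** Fix a finite environment and $\alpha>1$.

- **(i)** If some BP-optimal structure persists, then $L(\delta)=0$ for all $\delta$.

Otherwise, exactly one of the following cases applies, with rates taken as $\delta\to1$.

- **(ii)** If some BP-optimal structure is recoverable, then $L(\delta)=\Theta(1)$.
- **(iii)** If none is recoverable but $a_0$ has at least two cells, then $L(\delta)=\Theta\big((1-\delta)^{-1/2}\big)$.
- **(iv)** If $a_0$ is non-revealing, then $L(\delta)=\Theta\big((1-\delta)^{-1}\big)$.

In case (iii), a single structure strictly outperforms every BP-optimal structure for all $\delta$ near one.

A patient Sender can therefore approach $V^*$ per period whenever the Receiver's payoff from the default depends on the state, whatever the other actions reveal. In case (iii), he does so by disclosing the state with probability about $\sqrt{1-\delta}$, which lets him win back distrustful Receivers. No other structure improves the order of the loss.

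### C. When the default is non-revealing

Only cases (i) and (iv) remain. We now show that they are hard to tell apart.

*A Seller with Many Defects*

Consider one good state and $R$ defect states, all equally likely. Suppose that buying is fully revealing and that a sale requires doubling the probability of the good state. The seller could rule out one defect and leave the others at their prior probabilities. By Lemma 1, such a signal never raises the Bayes factor. Alternatively, he could reduce each defect's probability by a fraction $1/R$. Then every defective purchase raises the Bayes factor slightly.

The next lemma shows that many small disappointments produce a switching probability close to $1/\alpha$. Given $\eta\in(0,1)$, call a set $C$ *depleted* at a belief $\mu$ if $\mu(C)<(1-\eta)\mu_0(C)$. Let
$$\beta(P)=\sum_s\pi_s\sum_{\substack{C\text{ cell of }a_s\\ \text{depleted at }\mu_s}}\mu_0(C).$$

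**Lemma 2.** For every structure $P$ and integer $T\ge1$,
$$\Pr(\tau\le T)\ge\frac{1-\eta}{\alpha}\Big(1-T\beta(P)-\sqrt\alpha\,\rho(P)^T\Big).$$

*Generalizing the Example*

We combine many such groups of defects and add competing products. The competitors restrict which defects the seller can rule out together without losing the sale. Making a compatible selection becomes a constraint satisfaction problem. When that problem has no good solution, Lemma 2 applies to every profitable structure.

Call an environment a *seller environment* if:

- the prior is uniform and $V^*=\frac12$;
- the default is non-revealing and is the unique best response to the prior;
- the Sender gets $1$ from one fully revealing action and $0$ from every other action.

**Proposition 2.** For every $\varepsilon\in(0,1)$ there is $\delta_0<1$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm distinguishes the following two kinds of seller environment.

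- **(a)** Some BP-optimal structure persists, and so earns $V^*/(1-\delta)$ for all $\alpha$ and $\delta$.
- **(b)** For every structure $P$, every $\alpha>1$ and every $\delta\in[\delta_0,1)$,
$$(1-\delta)\tilde V_{\alpha,\delta}(P)\le\Big(1-\frac1\alpha+\varepsilon\Big)V^*.$$

The gap is as wide as Lemma 1 permits, and the same environments work for all thresholds.

**Corollary 1.** Fix a rational $\alpha>1$. A BP-optimal structure is computable in polynomial time and earns at least $(1-1/\alpha)\sup_P\tilde V_{\alpha,\delta}(P)$ for every $\delta$. For every $\varepsilon\in(0,1)$ and every rational $\delta$ close enough to one, no polynomial-time algorithm always outputs a structure earning at least $(1-1/\alpha+\varepsilon)\sup_P\tilde V_{\alpha,\delta}(P)$, unless $\mathsf P=\mathsf{NP}$.

The conclusions of Ko's Propositions 2 and 3 are also hard to separate.

**Corollary 2.** Fix $\alpha>1$. There is $\delta_0<1$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm distinguishes finite environments in which some BP-optimal structure is long-run optimal for every $\delta$ from those in which full disclosure strictly beats every BP-optimal structure for all $\delta\in[\delta_0,1)$.

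**Remark 1.** The competing products in our construction reveal the state only partially. Proposition 2 also holds with every action except the default fully revealing, provided some actions may give the Sender a negative payoff, which depends only on $\varepsilon$.

## IV. Discussion

Ko's conditions can be read off a payoff table. In general finite environments, the payoff table still gives a simple sufficient condition for a patient Sender to approach the one-shot value: the default must reveal something. When it reveals nothing, the outcome turns on whether some BP-optimal structure meets the condition in Lemma 1. Unless $\mathsf P=\mathsf{NP}$, there is no efficient test for this, and no efficient design rule improves the worst-case constant that a patient Sender gets by ignoring the doubt.

These are worst-case statements. Our reduction uses growing numbers of states and actions, and Receiver payoffs of polynomial magnitude. We do not determine the approximation threshold for a fixed number of actions. We also retain Ko's stationary structure and uninformative alternative throughout.

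## Appendix A. Proofs

### A.1: Proof of Lemma 1

If the condition in part 1 holds, no possible observation under trust raises $\lambda_t$. If it fails, some observation of positive probability multiplies $\lambda_t$ by more than one. A long enough initial run of that observation triggers a switch.

Given any history, the expected next multiplier is $\sum_s\pi_s\sum_{C:\mu_s(C)>0}\mu_0(C)\le1$, where $C$ ranges over the cells of the action taken after $s$. So $\lambda_t$ is a nonnegative supermartingale with $\lambda_0=1$. Ville's inequality states that such a process ever exceeds $\alpha$ with probability at most $1/\alpha$. Part 2 follows. ∎

### A.2: Proof of Proposition 1

Part (i) is immediate. Assume that no BP-optimal structure persists. Then $V^*>0$, since no disclosure persists. Write $\Delta(P)=V^*-V(P)$. The loss from using $P$ is
$$\ell(P)=\frac{\Delta(P)}{1-\delta}+V(P)\sum_{t\ge1}\delta^{t-1}\Pr(\text{Receiver }t\text{ distrusts}),\tag{1}$$
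and $L(\delta)=\inf_P\ell(P)$.

**Step 1: Upper bounds.** In case (iv), no disclosure gives the bound.

For the other cases, let $\bar\rho=\max\{\rho(P),\rho_0(P)\}$. The conditional expectation of $\sqrt{\lambda_t/\lambda_{t-1}}$ is $\rho(P)$ under trust and $\rho_0(P)$ under distrust. Hence $\mathbb E\sqrt{\lambda_t}\le\bar\rho^{\,t}$. Distrust in period $t+1$ implies $\lambda_t\ge1/\alpha$, which has probability at most $\sqrt\alpha\,\bar\rho^{\,t}$. Therefore
$$\ell(P)\le\frac{\Delta(P)}{1-\delta}+\frac{V^*\sqrt\alpha}{1-\bar\rho}.\tag{2}$$
In case (ii), a recoverable BP-optimal structure has $\Delta=0$ and $\bar\rho<1$, so $L(\delta)=O(1)$.

In case (iii), fix a BP-optimal $P$. Let $P_\theta$ use full disclosure $P_f$ with probability $\theta\le\frac12$ and $P$ otherwise, with disjoint signals. Then $\Delta(P_\theta)=O(\theta)$, and
$$1-\rho(P_\theta)\ge\tfrac12(1-\rho(P))>0,\qquad 1-\rho_0(P_\theta)\ge\theta(1-\rho_0(P_f)).$$
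Full disclosure is recoverable because $a_0$ has at least two cells. So (2) gives
$$\ell(P_\theta)=O\Big(\frac\theta{1-\delta}+\frac1\theta\Big).\tag{3}$$
Take $\theta=\sqrt{1-\delta}$.

**Step 2: Nearly BP-optimal structures risk an early switch.** Define
$$\varphi(\mu,a)=\sum_{C\text{ cell of }a}\mu(C)\big(\mu_0(C)-\mu(C)\big)^+,\qquad \Phi(P)=\sum_s\pi_s\varphi(\mu_s,a_s).$$
By Lemma 1, $P$ persists exactly when $\Phi(P)=0$.

The set of triples $(\mu,\mathbb E_\mu v(\cdot,a),\varphi(\mu,a))$, with $a$ a best response to $\mu$, is compact. So is its convex hull. The slice of that hull at $\mu_0$ is exactly the set of pairs $(V(P),\Phi(P))$, and it omits $(V^*,0)$. Hence there is $c\in(0,1)$, with $c\le V^*/2$, such that $\Delta(P)\le c$ implies $\Phi(P)\ge2c$.

Under trust, $\Phi(P)$ is the expectation of $(\mu_0(C)-\mu_s(C))^+\in[0,1]$ for the observed pair $(s,C)$. If $\Phi(P)\ge2c$, this variable is at least $c$ with probability at least $c$. The Bayes factor is then multiplied by at least $1+c$. Choosing an integer $t_0$ with $(1+c)^{t_0}>\alpha$, we obtain
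$$\Delta(P)\le c\quad\Longrightarrow\quad\Pr(\tau\le t_0)\ge c^{t_0}.$$

If $\Delta(P)>c$, then $\tilde V_{\alpha,\delta}(P)\le(V^*-c)/(1-\delta)$, so $\ell(P)\ge c/(1-\delta)$. This meets all three lower bounds. From now on assume $\Delta(P)\le c$, so that $V(P)\ge V^*/2$.

Suppose that, given $\tau\le t_0$, the first spell of distrust lasts at least $k$ periods with probability at least $\frac12$. Then (1) gives
$$\ell(P)\ge\tfrac14V^*c^{t_0}\,k\,\delta^{t_0+k}.\tag{4}$$
We may always take $k=1$, which completes case (ii). If $P$ is not recoverable, we may take $k=\lceil1/(1-\delta)\rceil$, and (4) is of order $1/(1-\delta)$ uniformly in $P$. This completes case (iv). It also applies to every BP-optimal structure in case (iii). Comparing with (3) for a small fixed $\theta$ proves the proposition's last sentence.

**Step 3: In case (iii), recoverability is costly.** Let
$$D(P)=\tfrac12\sum_s\pi_s\sum_{C\text{ cell of }a_0}|\mu_s(C)-\mu_0(C)|.$$
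We claim that $D(P)\le\kappa\Delta(P)$ for some $\kappa>0$ and all $P$.

The beliefs at which an action is a best response form a polytope. Split each $\mu_s$ into vertices of the polytope of $a_s$, keeping the action. This preserves $\Delta$ and, by convexity, does not lower $D$. It therefore suffices to consider structures supported on the finitely many vertex–action pairs.

Their weight vectors form a polytope on which $D$ and $\Delta$ are affine and nonnegative. In case (iii), $D=0$ wherever $\Delta=0$. Choose $\kappa$ so that $D\le\kappa\Delta$ at each of the finitely many vertices of this polytope. The claim follows by taking convex combinations.

**Step 4: Recovery is slow.** Let $k=\lceil(1-\delta)^{-1/2}\rceil$. Consider the signals and the cells of $a_0$ realized in the $k$ periods after $\tau$. They are i.i.d. with law $p(s,C)=\pi_s\mu_s(C)$, independently of the earlier history. The total variation distance between $p$ and $\hat p(s,C)=\pi_s\mu_0(C)$ is $D(P)$.

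Let $\mathcal E$ be the set of length-$k$ sequences with a prefix whose $\hat p$-likelihood is less than $\alpha^{-2}$ times its $p$-likelihood. Recovery requires the Bayes factor to fall from above $\alpha$ to below $1/\alpha$. So outside $\mathcal E$, distrust lasts at least $k$ periods.

Summing over minimal such prefixes gives $\hat p^{\otimes k}(\mathcal E)\le\alpha^{-2}p^{\otimes k}(\mathcal E)$. Also, $p^{\otimes k}(\mathcal E)-\hat p^{\otimes k}(\mathcal E)\le kD(P)$. Thus
$$p^{\otimes k}(\mathcal E)\le\frac{k\kappa\Delta(P)}{1-\alpha^{-2}}.$$
If the right side is at most $\frac12$, then (4) applies. Otherwise $\Delta(P)>(1-\alpha^{-2})/(2\kappa k)$, and we use the first term of (1). In both cases, $\ell(P)$ is at least a constant times $(1-\delta)^{-1/2}$, uniformly in $P$. ∎

### A.3: Proof of Lemma 2

Through period $\tau$, observations follow an i.i.d. sequence with law $p(s,C)=\pi_s\mu_s(C)$, where $C$ is a cell of $a_s$. Let $\mathbb Q$ be the i.i.d. law with marginal $\hat p(s,C)=\pi_s\mu_0(C)>0$. Set $Z_t=\prod_{i\le t}p(s_i,C_i)/\hat p(s_i,C_i)$, so that $\tau$ is the first time $Z_t<1/\alpha$.

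Since $\mathbb E_{\mathbb Q}\sqrt{Z_T}=\rho(P)^T$, Markov's inequality gives $\mathbb Q(\tau>T)\le\sqrt\alpha\,\rho(P)^T$. Let $\mathcal E$ be the event that $\tau\le T$ and none of the first $\tau$ observed cells is depleted at its signal's posterior. By a union bound,
$$\mathbb Q(\mathcal E)\ge1-T\beta(P)-\sqrt\alpha\,\rho(P)^T.$$
On $\mathcal E$, we have $Z_\tau\ge(1-\eta)Z_{\tau-1}\ge(1-\eta)/\alpha$. Summing over the stopped histories in $\mathcal E$,
$$\Pr(\tau\le T)\ge\mathbb E_{\mathbb Q}[Z_\tau\mathbf 1_{\mathcal E}]\ge\frac{1-\eta}\alpha\,\mathbb Q(\mathcal E).\qquad∎$$

### A.4: Proof of Proposition 2

Write $[R]=\{1,\dots,R\}$. A *Label Cover instance* is a bipartite graph on $X\cup Y$ with a map $f_{xy}:[R]\to[R]$ for each edge $xy$. The graph has no isolated vertices, and all vertices of $X$ have the same degree. A labeling $\sigma:X\cup Y\to[R]$ *satisfies* $xy$ if $f_{xy}(\sigma(x))=\sigma(y)$. The instance's *value* is the largest fraction of edges satisfied by a labeling. We use the following result of Arora et al. (1998) and Raz (1998); see Feige (1998) for the regular form.

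> For every $\gamma>0$ there is $R\ge3$ such that it is NP-hard to distinguish instances with label set $[R]$ and value $1$ from those with value at most $\gamma$.

**Step 1: Constants.** Let $\eta=\varepsilon/5$, and choose a positive integer $m$ with $e^{-m\varepsilon/48}\le\eta\sqrt\varepsilon$. Let $\gamma=\eta^3/(8m)$ and take the corresponding $R$. Set
$$T=mR,\qquad\delta_0=(1-\eta)^{1/T}.$$
These constants depend only on $\varepsilon$. Taking disjoint copies of an instance preserves its value, so we may assume $n=|X|\ge(2R+1)T/\eta$.

**Step 2: The environment.** The states are:

- a *block* $\Omega_x=\{x\}\times[R]$ for each $x\in X$;
- a set $G$ of $n+1$ good states;
- one further state $z$.

The prior is uniform on these $N=n(R+1)+2$ states. For an edge $xy$ and $j\in[R]$, let $I_{xy}(j)=\{(x,i):f_{xy}(i)=j\}$. A *test* is a nonempty set $F$ of one of three types, with a target $k_F$.

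- **(T1)** $F=\{g\}$ for $g\in G$, with $k_F=2$.
- **(T2)** $F\subseteq\Omega_x$ for some $x$, with $k_F=|F|-1$.
- **(T3)** $F=I_{xy}(j)\cup(\Omega_{x'}\setminus I_{x'y}(j))$, for distinct neighbors $x,x'$ of some $y$ and some $j\in[R]$, with $k_F=|F|-1$.

Every test has $z\notin F$, $|F|\le2R$ and $k_F\le2R$.

Fix a bijection $h:\Omega\to[N]$, and let $K=3N^3$ and $M=2KN$. The Receiver can buy nothing ($a_0$), buy from the Sender ($b$), buy a close substitute ($b'$), or buy a competing product $r_F$, one for each test. Her utilities are
$$\begin{aligned}
u(\cdot,a_0)&=0, & u(\cdot,b')&=u(\cdot,b)+2|G|-N\mathbf 1_G,\\
u(\cdot,b)&=h-M\mathbf 1_{\{z\}},\qquad & u(\cdot,r_F)&=K(k_F-N\mathbf 1_F)-M\mathbf 1_{\{z\}}.
\end{aligned}$$
The Sender gets $1$ from $b$ and $0$ otherwise. Since $R$ is constant, the construction takes polynomial time.

Both $b$ and $b'$ are fully revealing. At the prior, they yield at most $2N-2K<0$, and each $r_F$ yields $K(k_F-|F|)-2K\le-K$. So $a_0$ is the unique best response to the prior.

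Comparing $b$ with $b'$ shows that
$$b\text{ is a best response to }\mu\quad\Longrightarrow\quad\mu(G)\ge2\mu_0(G).\tag{5}$$
Posteriors average to the prior, so any structure induces $b$ with probability $q\le\frac12$. Hence $V^*\le\frac12$.

**Step 3: Value $1$ implies (a).** Let $\sigma$ satisfy every edge, and put $J=\{(x,\sigma(x)):x\in X\}\cup\{z\}$. Then $|J|=|G|$. Use two equally likely signals with posteriors
$$\mu_\pm=\frac{1\pm(\mathbf 1_G-\mathbf 1_J)}N.$$

A test of type (T2) contains at most one element of $J$. A test of type (T3) contains exactly one: $(x,\sigma(x))$ if $j=\sigma(y)$, and $(x',\sigma(x'))$ otherwise. Also $N\mu_+(g)=2$ for $g\in G$. So $N\mu_+(F)\ge k_F$ for every test.

At $\mu_+$, each $r_F$ therefore yields at most $0$, while $b$ and $b'$ yield the same amount, at least $1$. So $b$ is a best response. Every state has probability $0$, $1/N$ or $2/N$, so the condition of Lemma 1 holds for this signal.

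At $\mu_-$, we have $M\mu_-(z)=4K$ and $k_F-N\mu_-(F)\le2$ for every test. Every action other than $a_0$ yields at most $-2K$, so the Receiver takes the non-revealing default.

The structure persists and has $V=\frac12$, so it is BP-optimal.

*In Steps 4–6, assume that the instance has value at most $\gamma$.*

**Step 4: Few states are depleted when $b$ or $b'$ is chosen.** Let $b$ or $b'$ be a best response to $\mu$. Both utilities are bounded above by $2N-M\mathbf 1_{\{z\}}$. Comparison with $r_F$ gives $K(k_F-N\mu(F))\le2N$, and hence
$$N\mu(F)\ge k_F-N^{-2}\quad\text{for every test }F.\tag{6}$$

Define the additive set function $w(F)=|F|-N\mu(F)$. A state $\omega$ is depleted exactly when $w(\omega)>\eta$. By (6), $w(g)\le-1+N^{-2}$ for $g\in G$, so no good state is depleted. Also, $w(F)\le1+N^{-2}$ for all sets of the forms (T2) and (T3), including empty ones. Since $w(\Omega)=0$ and $w(z)\le1$,
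$$w(\Omega_x)\ge(n+1)(1-N^{-2})-1-(n-1)(1+N^{-2})=1-2nN^{-2}.$$
Combine this with the bounds for (T2) and (T3), using $2n+1\le N$. For every subset $I$ of a block, and all neighbors $x,x'$ of any $y$, we get
$$w(I)\ge-\frac1N,\qquad w(I_{x'y}(j))\ge w(I_{xy}(j))-\frac1N.\tag{7}$$

We now extract a labeling by the usual list-decoding argument. For each $y$, fix a neighbor $x_y$ and let
$$\Lambda_y=\{j:w(I_{x_yy}(j))\ge\eta/2\}.$$
The sets $I_{x_yy}(j)$, $j\in\Lambda_y$, are disjoint subsets of one block. Their union has $w\le2$, so $|\Lambda_y|\le4/\eta$.

Suppose $(x,i)$ is depleted and $xy$ is an edge, and put $j=f_{xy}(i)$. The first inequality in (7), applied to $I_{xy}(j)\setminus\{(x,i)\}$, gives $w(I_{xy}(j))\ge\eta-1/N$. The second gives $w(I_{x_yy}(j))\ge\eta-2/N\ge\eta/2$. Thus $j\in\Lambda_y$.

Give each $x$ a label $i$ with $(x,i)$ depleted, if there is one. Give each $y$ a uniformly random label from $\Lambda_y$, if it is nonempty. Label the other vertices arbitrarily. If $\Omega_x$ contains a depleted state, each edge at $x$ is satisfied with probability at least $\eta/4$. Since the vertices of $X$ have equal degrees, at most $4\gamma n/\eta$ blocks contain a depleted state.

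By (T2), each block contains at most $2/\eta$ depleted states. Counting $z$ as well, the depleted states have total prior probability at most
$$\frac{8\gamma n}{\eta^2N}+\frac1N\le\frac\eta T+\frac1N\le\frac{3\eta}{2T}.\tag{8}$$

**Step 5: The other actions.** Suppose $r_F$ is a best response to $\mu$. It yields at least $0$, so $\mu(F\cup\{z\})\le k_F/N\le\eta$. The complement of $F\cup\{z\}$ is a single cell of $r_F$. It has posterior probability at least $1-\eta$, so it is not depleted. The depleted cells therefore have prior probability at most $(2R+1)/N\le\eta/T$.

The default has no depleted cell. Together with (8), this gives, for every structure $P$,
$$\beta(P)\le2\eta/T.\tag{9}$$

**Step 6: The payoff bound.** Fix $P$, $\alpha>1$ and $\delta\in[\delta_0,1)$, and let $q\le\frac12$ be the probability of $b$ under trust. We show that
$$(1-\delta)\tilde V_{\alpha,\delta}(P)\le\tfrac12\big(1-1/\alpha+\varepsilon\big).\tag{10}$$
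The left side is at most $q$, so (10) is immediate if $q\le\varepsilon/2$ or $\alpha\ge1/\varepsilon$. Assume neither holds.

We have $\mu_0(G)\ge1/(2R)$. For a signal inducing $b$, the Euclidean triangle inequality and (5) give
$$\sum_{\omega\in G}\Big(\sqrt{\mu_s(\omega)}-\sqrt{\mu_0(\omega)}\Big)^2\ge\Big(\sqrt{\mu_s(G)}-\sqrt{\mu_0(G)}\Big)^2\ge(\sqrt2-1)^2\mu_0(G)\ge\frac1{12R}.$$
Since $b$ is fully revealing,
$$1-\rho(P)=\frac12\sum_s\pi_s\sum_{C\text{ cell of }a_s}\Big(\sqrt{\mu_s(C)}-\sqrt{\mu_0(C)}\Big)^2\ge\frac q{24R}\ge\frac\varepsilon{48R}.$$
Therefore $\sqrt\alpha\,\rho(P)^T\le\varepsilon^{-1/2}e^{-m\varepsilon/48}\le\eta$. Lemma 2 and (9) yield
$$\Pr(\tau\le T)\ge\frac{(1-\eta)(1-3\eta)}\alpha.$$
Switching is permanent because $a_0$ is non-revealing. As $\delta^T\ge1-\eta$,
$$(1-\delta)\tilde V_{\alpha,\delta}(P)\le q\big(1-\delta^T\Pr(\tau\le T)\big)\le\frac12\Big(1-\frac{1-5\eta}\alpha\Big).$$
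This implies (10).

**Step 7: Conclusion.** Suppose a polynomial-time algorithm distinguishes (a) from (b). Given a Label Cover instance of value $1$ or at most $\gamma$, build the environment and compute $V^*$ by linear programming. If $V^*\ne\frac12$, Step 3 shows that the value is not $1$. Otherwise we have a seller environment. It satisfies (a) if the value is $1$, and by (10) it satisfies (b) if the value is at most $\gamma$. The algorithm then decides which holds, so $\mathsf P=\mathsf{NP}$. ∎

### A.5: Proof of Corollary 1

The guarantee follows from Lemma 1 and $\sup_P\tilde V_{\alpha,\delta}(P)\le V^*/(1-\delta)$.

For the converse, apply Proposition 2 with $\varepsilon/2$ and fix a rational $\delta\in[\delta_0,1)$. An algorithm with the stated guarantee outputs a structure whose normalized payoff $(1-\delta)\tilde V_{\alpha,\delta}$ is at least $\frac12(1-1/\alpha+\varepsilon)$ in case (a). In case (b), it is at most $\frac12(1-1/\alpha+\varepsilon/2)$.

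Choose a constant $T'$ with $\delta^{T'}\le\varepsilon/10$. Enumerating all histories of length $T'$ evaluates the normalized payoff within $\varepsilon/10$ in polynomial time. Since the two bounds differ by $\varepsilon/4$, this distinguishes the cases. ∎

### A.6: Proof of Corollary 2

Use the construction in A.4 with $\varepsilon=1/(4\alpha)$, and fix rationals $c,c'$ with $1-1/(2\alpha)<c<c'<1$. Since $R\ge3$, the largest target is attained by a test $F^*$ of type (T2) or (T3), which is disjoint from $G$. Add an action $a^\dagger$ with
$$u(\cdot,a^\dagger)=u(\cdot,r_{F^*})+\mathbf 1_G-c',\qquad v(\cdot,a^\dagger)=\frac c{2\mu_0(G)}.$$
This action improves on $r_{F^*}$ by less than one in every state. It therefore changes neither the default nor the best responses in Step 3.

In each good state, $r_{F^*}$ is best among the original actions and $a^\dagger$ is strictly better. So full disclosure, which persists, earns at least $c/2$ per period.

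Action $a^\dagger$ is a best response only if $\mu(G)\ge c'$. If $P$ induces $b$ and $a^\dagger$ with probabilities $q$ and $q^\dagger$, then (5) gives $2\mu_0(G)q+c'q^\dagger\le\mu_0(G)$. Hence
$$V(P)\le\frac12-\frac{(c'-c)\,q^\dagger}{2\mu_0(G)}.$$

If the instance has value $1$, the persistent structure of Step 3 is thus still BP-optimal, and it is long-run optimal for every $\delta$.

If the value is at most $\gamma$ and $V^*=\frac12$, every BP-optimal structure has $q^\dagger=0$. It is then a structure of the original environment with the same dynamics. By (10), its normalized payoff is at most $\frac12(1-\frac3{4\alpha})<c/2$ for $\delta\ge\delta_0$, so full disclosure is strictly better. Conclude as in Step 7. ∎

### A.7: Proof of Remark 1

In the construction of A.4, add $h-N$ to each $u(\cdot,r_F)$ and set $v(\cdot,r_F)=-\lceil T/\eta\rceil$. The values of $u(\cdot,r_F)$ are now distinct modulo $K$, so $r_F$ is fully revealing. These utilities have only decreased, and by less than $N$. Thus the default, (5) and Step 3 are unchanged, and $V(P)\le q\le\frac12$.

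In Step 4, comparison with $r_F$ now gives $K(k_F-N\mu(F))\le3N$. This still implies (6), and hence (8).

A structure with $V(P)\le0$ satisfies (10) trivially. If $V(P)>0$, the actions $r_F$ have total probability below $\eta/(2T)$. Together with (8), this gives (9) without Step 5. Steps 6 and 7 then apply unchanged. ∎
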